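# *PairCheck*: Tight Bounds on the Black-Box Prediction Cost of Unwavering Patch Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unwavering certification guarantees that a sample keeps its label and raises no warning under any patch. CrossCert provides it by cross-checking a masking-based defender against a voting-based one. With $n$ masks, one prediction may evaluate the masking model on $n(n+1)/2$ mutants. We determine how far this worst-case count can be lowered, for one patch and black-box models. Our lower bounds assume that each mask covers a patchable pixel that no other mask covers. They concern deterministic defenders unless stated otherwise.

Keeping CrossCert's recovery guarantee and its label on every certified sample takes $\Theta(n^2)$ evaluations, even with randomization. If labels may change on inputs that CrossCert warns about, our defender *PairCheck* keeps the recovery guarantee, the unwavering guarantee and the protection against silent misclassification with $\lceil 3n/2\rceil$ evaluations. This is within two of optimal.

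The cross-check is what makes this possible. With $K$ labels, a masking-based defender that must issue the warnings alone has optimal cost $\frac52n-\Theta(n/\sqrt{\min(K,n)})$. For $K\le4$, that cost is $(\frac52-\frac2K)n$ up to $O(\sqrt n)$.

## 1 Introduction

A small adversarial patch can change the prediction of a deep learning model [3]. Certified recovery defenders provably restore the benign label [2, 4], and certified detection defenders provably warn when the label has changed [5, 6]. CrossCert, by Zhou et al. [1], connects the two. It adds a warning to PatchCleanser [2], compares the resulting label with that of a voting-based defender, and certifies some samples as *unwavering*.

Its prediction cost is quadratic in the number $n$ of masks, and Zhou et al. leave efficiency as future work. The closest earlier improvement is the challenger masking of Xiang et al. [2, Appendix B]. It recovers labels with $O(n)$ evaluations but issues no warnings. We know of no earlier linear-cost defender with CrossCert's warning guarantees, and of no optimal constant even for recovery.

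We make three contributions. All lower bounds are for black-box defenders and *separated* masks (§2.1). The defenders are deterministic unless stated otherwise, and may evaluate the model on arbitrary images.

1. Keeping CrossCert's recovery guarantee and all its labels on certified samples requires quadratic cost, even for randomized defenders (Thm. 1).
2. The only obstacle is the label of samples on which CrossCert itself warns. Without that requirement, *PairCheck* costs at most $\lceil3n/2\rceil$, and recovery alone needs $\lceil3n/2\rceil-2$ (Thm. 2). Thus the warnings cost at most two evaluations.
3. Without the label of a second defender, the warnings cost linearly more as soon as there are three labels (Thms. 3 and 4). The optimal leading constant is $3/2$, $11/6$ and $2$ for two, three and four labels, and it tends to $5/2$ as the number of labels grows.

We also extend the recovery bound to mutants with more masks (Thm. 5), and confirm the conjecture in [1] that its two prediction algorithms always return the same label (Property 1).

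§2 gives the preliminaries, and §3 presents *PairCheck* and the bounds. §4 evaluates them for a standard mask set. §5 discusses related work, and §6 concludes.

## 2 Preliminaries

### 2.1 Patch Attacker and Masks

A sample is an image with pixel values in $[0,1]$. There are $K\ge2$ labels. The set $\mathbb A(z)$ consists of the samples that differ from $z$ only inside one patch region, including $z$ itself.

We fix masks $M_1,\dots,M_n$, with $n\ge3$, such that every patch region lies inside some mask. Applying a mask sets its pixels to zero. The masks are **separated** if each contains a *private pixel*, one that lies in some patch region and in no other mask. Only our lower bounds need this condition.

Let $h$ be the base model of the masking-based defender. The **table** of $x$ is the symmetric $n\times n$ matrix $H_x$, where $H_x(i,j)$ is the label that $h$ gives to $x$ masked by $M_i$ and $M_j$. A row is **pure** if all its entries are equal. A sample satisfies the two masking agreement (**TMA**) condition if its table is constant.

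If $x$ differs from $z$ only inside $M_i$, then $H_x$ and $H_z$ have the same row $i$. In particular, if $z$ satisfies TMA with label $y$, every $x\in\mathbb A(z)$ has a pure row with label $y$.

### 2.2 CrossCert

The masking-based defender $R_1$ [1, Alg. 2] returns a label $g_1(x)$ and a warning bit $v_1(x)$.

- *Case I.* If the diagonal of $H_x$ is constant, it returns that label silently.
- *Case II.* Otherwise, if some row is pure, it returns that row's label silently.
- *Case III.* Otherwise, it returns the most frequent diagonal label, under a fixed tie rule, and warns.

The voting-based defender $R_2$ returns the most frequent label $g_2(x)$ that a separate model $f$ gives to the ablations of $x$. We assume that every patch region meets fewer than half of the ablations, since $R_2$ certifies nothing otherwise. CrossCert returns $g_1(x)$, and warns if $R_1$ warns or $g_1(x)\ne g_2(x)$.

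Its detection certificate uses two sets of pairs $(p,a)$, where $p$ is a patch region and $a$ is a label.

- $\mathbb{ATT}_1(z)$ contains $(p,a)$ exactly when $a=g_1(z)$, or $H_z(i,j)=a$ for some $i,j$ with $p\subseteq M_i\cup M_j$.
- $\mathbb{ATT}_2(z)$ contains $(p,a)$ exactly when $a=g_2(z)$, or $a$ would get at least as many votes as $g_2(z)$ if all ablations meeting $p$ voted for $a$. It contains $(p,g_2(x))$ whenever $x$ differs from $z$ only in $p$ [1, Lem. 3].

The certificate $c_d(z)$ holds if every pair common to both sets has label $g_1(z)$.

The unwavering certificate holds if both defenders certify recovery of $z$ with the same label. CrossCert then returns that label silently on all of $\mathbb A(z)$ [1, Thm. 3].

### 2.3 Cost and Guarantees

A defender returns a label $g(x)$ and a warning bit. It may evaluate $h$ and $f$ adaptively on any images, and its guarantees must hold for all $h$ and $f$. Its **cost** is the largest number of evaluations of $h$ in one prediction. Evaluations of $f$ are not counted.

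We distinguish four things that a replacement for CrossCert might keep.

- **(R) Recovery.** If $z$ satisfies TMA with label $y$, then $g(x)=y$ for all $x\in\mathbb A(z)$.
- **(S) Silence.** Whenever CrossCert is silent, the defender is silent and returns the same label.
- **(D) Detection.** If $c_d(z)$ holds, then on every $x\in\mathbb A(z)$ the defender warns or returns $g_1(z)$.
- **(L) Labels.** If $c_d(z)$ holds, then $g(z)=g_1(z)$.

CrossCert has all four. Guarantee (S) preserves every unwavering certificate. It also implies (L) except on samples that CrossCert warns about before any attack.

## 3 *PairCheck* and Its Optimality

### 3.1 Overview

A defender has two tasks. It must find the only label that a pure row could have. Before staying silent, it must also see that label in every row, because any row might be the one that hides the patch. With many labels, the first task does little toward the second. *PairCheck* learns from $R_2$ which label will need verification, so each evaluation serves both tasks.

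We begin with the conjecture of [1]. The original PatchCleanser [1, Alg. 1] looks in Case II only at rows whose diagonal entry differs from the most frequent one.

**Property 1.** *All pure rows of a table have the same label. With the same tie rule, the original and revised PatchCleanser return the same label on every input.*

*Proof.* Any two rows share an entry, which gives the first claim. The algorithms clearly agree if the diagonal is constant or no row is pure. Otherwise, let $y$ be the label of the pure rows. The revised algorithm returns $y$. If $y$ is not the most frequent diagonal label, the original inspects a pure row and returns $y$. If it is, the original inspects no pure row and returns $y$ in Case III. ∎

### 3.2 From Defenders to Tables

The next lemma shows that every table occurs, and that evaluating images other than mutants does not help.

**Lemma 1 (Realization).** *Suppose the masks are separated. There is a sample $x^\circ$ and, for each symmetric table $H$, a model $h_H$ under which $H_{x^\circ}=H$, with the following properties.*

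*(a) The value of $h_H$ on any fixed image is either independent of $H$ or one fixed entry of $H$.*

*(b) For each row $i$ and label $y$, there is a sample $z_{i,y}$ with $x^\circ\in\mathbb A(z_{i,y})$. Its table agrees with $H$ in row and column $i$, and equals $y$ elsewhere.*

*Proof.* Let $x^\circ$ be the all-ones image. Choose a private pixel in each mask, and distinct values $\theta_y\in(0,1)$ for the labels. The private pixels make the mutants of $x^\circ$ distinct for distinct sets $\{i,j\}$. Let $h_H$ give each of them the label $H(i,j)$.

If a chosen pixel of an image has one of the values $\theta_y$, let $h_H$ return the label $y$ of the first such pixel. On all remaining images it returns a fixed label. This gives (a).

Obtain $z_{i,y}$ from $x^\circ$ by setting the chosen pixel of $M_i$ to $\theta_y$. A mutant of $z_{i,y}$ that uses $M_i$ equals the corresponding mutant of $x^\circ$. Every other mutant shows $\theta_y$. This gives (b). ∎

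Running a defender on $x^\circ$, with $h_H$ and a constant $f$, gives an algorithm that reads entries of $H$ at no greater cost. If the defender has (R), part (b) forces this algorithm to return the label of any pure row. We assume throughout that it never reads an entry twice.

### 3.3 The Cost of Keeping Every Label

Guarantee (L) makes a defender follow the diagonal majority unless a pure row overrides it. The defender must therefore decide whether a pure row exists. We use the standard arguments for an OR of ANDs.

**Theorem 1 (Quadratic Lower Bound).** *For separated masks, every defender with (R) and (L) has cost at least $(n^2-4)/4$. A randomized defender that returns the required label with probability at least $2/3$ on each input has cost at least $(n^2-4)/48$.*

*Proof.* Fix labels $a\ne b$ and let $f$ be constantly $b$. All pairs in $\mathbb{ATT}_2$ then have label $b$, so $c_d(x^\circ)$ holds whenever $g_1(x^\circ)=b$.

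Put $k=\lfloor(n-1)/2\rfloor$ and $m=n-k$, so that $km\ge(n^2-4)/4$. Set the first $k$ diagonal entries to $a$ and the rest to $b$. Call the entries $(i,j)$ with $i\le k<j$ *free*, with values in $\{a,b\}$. Set all other off-diagonal entries to $a$.

If one of the first $k$ rows has no $b$, it is pure, and (R) requires the output $a$. Otherwise no row is pure with label $a$, and $b$ has the diagonal majority. Then (L) requires the output $b$.

*Case 1: deterministic defenders.* Answer $a$ on a free entry unless it is the last unread free entry of its row $i\le k$, and answer $b$ in that case. Until all $km$ free entries are read, both outputs remain possible.

*Case 2: randomized defenders of cost $q$.* In each of the first $k$ rows, independently put a single $b$ in a uniformly random free entry. Changing the $b$ of one row to $a$ changes the required output, but affects the run only if that entry is read. So each of these entries is read with probability at least $1/3$.

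A read in a row with fewer than $m/2$ free entries already read finds that row's $b$ with conditional probability at most $2/m$. At most $2q/m$ rows have $m/2$ or more free entries read. The expected number found is therefore at most $4q/m$. Hence $k/3\le4q/m$. ∎

### 3.4 Design of *PairCheck*

A row **shows** a label if one of its evaluated entries has that label. To **pair off** a set of rows is to split it into pairs $\{i,j\}$ and evaluate each $H(i,j)$. A leftover row uses its diagonal entry.

**Algorithm 1 (*PairCheck*).**

1. Compute $a=g_2(x)$.
2. Pair off all rows, and let $t_i$ be the label that row $i$ shows. Put $A=\{i:t_i=a\}$ and $B=\{i:t_i\ne a\}$.
3. While $B\neq\emptyset$, evaluate $H_x(j,j)$ for some $j\in B$. If it is $a$, remove $j$ from $B$. Otherwise go to Step 4.
4. While $A$ and $B$ are both nonempty, evaluate $H_x(i,j)$ for some $i\in A$ and $j\in B$. If it is $a$, remove $j$ from $B$. Otherwise remove $i$ from $A$.
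5. If $B=\emptyset$, return $a$ silently.
6. While some $i,j\in B$ have $t_i\ne t_j$, evaluate $H_x(i,j)$. Remove one of the two rows whose label $t$ differs from the answer.
7. Return the common label $t_i$ of the rows in $B$, with a warning.

**Theorem 2 (Optimal Cost with a Cross-Check).** *PairCheck has (R), (S) and (D), and its cost is at most $\lceil3n/2\rceil$. For separated masks, every defender with (R) has cost at least $\lceil3n/2\rceil-2$.*

*Proof.* A row $i$ is removed only after showing a label other than $t_i$, so a pure row is never removed. If a pure row has label $a$, it stays in $A$, and Step 5 returns $a$ silently. If it has another label, it stays in $B$, and Step 7 returns that label. This proves (R).

If CrossCert is silent, then $g_1(x)=a$, and either a row is pure with label $a$ or the diagonal is constantly $a$. We have covered the first case. In the second, Step 3 empties $B$. This proves (S).

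For (D), let $c_d(z)$ hold and let $x$ differ from $z$ only in $p\subseteq M_i$. Suppose *PairCheck* is silent on $x$. Then every row of $H_x$ shows $a$, so row $i$ of $H_z$ contains $a$, and $(p,a)\in\mathbb{ATT}_1(z)$. Since $a=g_2(x)$, also $(p,a)\in\mathbb{ATT}_2(z)$. Hence $a=g_1(z)$.

Step 2 costs $\lceil n/2\rceil$. Every later evaluation removes a row, except possibly the last one in Step 3. If that exception occurs, some row is never removed, because Steps 4 and 6 act only while two rows remain. So at most $n$ evaluations follow Step 2.

For the lower bound, use Lem. 1 and fix labels $a\ne b$. Answer $b$ to the first $\lceil n/2\rceil-1$ reads. Some row $i$ is still untouched. Continue with the table that is $a$ in row and column $i$, and $b$ elsewhere. The algorithm must return $a$. It must also read $(i,j)$ for every $j\ne i$, because changing that entry to $b$ would make row $j$ pure with label $b$. These are $n-1$ further reads. ∎

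### 3.5 Warnings without a Cross-Check

In CrossCert, $R_1$ runs without knowing $g_2(x)$. A natural alternative to *PairCheck* is to replace $R_1$ by a faster algorithm that keeps the two guarantees proved for it [1, Lems. 1 and 2].

- **(W1)** If $z$ satisfies TMA with label $y$, it returns $y$ silently on all of $\mathbb A(z)$.
- **(W2)** If it returns $a$ silently on a sample that differs from $z$ only in $p$, then $(p,a)\in\mathbb{ATT}_1(z)$.

The corresponding requirements on a table algorithm are as follows.

- **(T1)** If a row is pure, it returns that row's label silently.
- **(T2)** It returns $a$ silently only if every row contains $a$.

By §2.1, these imply (W1) and (W2). Conversely, for separated masks, Lem. 1 turns a defender with (W1) and (W2) into such a table algorithm. Indeed, (T1) is immediate from Lem. 1(b). For (T2), suppose row $i$ lacks $a$, and take $y\ne a$. The table of $z_{i,y}$ has no $a$, so no pair in $\mathbb{ATT}_1(z_{i,y})$ has label $a$.

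Let $W(n,K)$ be the least cost of a table algorithm with (T1) and (T2). It is the optimal cost of replacing $R_1$ for separated masks, and an upper bound for all masks. It is nondecreasing in $K$, and the proof of Thm. 2 gives $W(n,K)\ge\lceil3n/2\rceil-2$.

#### 3.5.1 Accounting

Call a row **fresh**, **live** or **dead** if it shows no label, exactly one label, or several. After $q$ reads, let $\varphi$ count the fresh rows, $\ell_y$ the live rows with label $y$, and $s_y$ all rows that show $y$. Define

$$\Phi=\tfrac32\varphi+\sum_y\ell_y,\qquad X=q+\Phi-\tfrac32n .$$

Initially $X=0$. Pairing two fresh rows leaves $X$ unchanged, and reading a fresh row's diagonal entry adds $\frac12$. We use two other kinds of read.

- A **match** joins two live rows with different labels. If the answer is one of these labels, say $y$, then $y$ *wins*: the other row dies, $s_y$ rises by one, and $X$ is unchanged. Otherwise the match is *drawn*: both rows die and $X$ falls by one.
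- A **probe** joins a live row and a fresh row. If the answer is the live row's label, $X$ rises by $\frac12$. Otherwise the live row dies and $X$ falls by $\frac12$.

The next lemma shows that the total cost is governed by $X-s_a$, where $a$ is the last surviving label.

**Lemma 2 (Verification).**

*(a) If no row is fresh and all live rows have label $a$, one can finish with at most $\frac52n+X-s_a$ reads in total. If all rows are dead, one can stop after the $\frac32n+X$ reads already made.*

*(b) Suppose some row is live with label $a$, or some row is fresh and $a$ is any label. Then a correct algorithm cannot stop unless $s_a=n$. On some table consistent with the answers, it makes at least $n-1-s_a$ more reads.*

*Proof.* (a) Repeatedly join a live row to a row that does not show $a$. Each read kills the former or makes the latter show $a$. Return $a$ silently once all rows show it, and otherwise warn once all rows are dead. A pure row never dies, so (T1) and (T2) hold. The total is at most $q+\Phi+n-s_a$, which is the stated bound.

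(b) Call the row $i$. Fill its unread entries with $a$, and all other unread entries with some $b\ne a$. By (T1), the algorithm returns $a$ silently. If some row did not show $a$ at that point, setting all remaining unread entries to $b$ would contradict (T2). Each further read makes at most one row other than $i$ newly show $a$. ∎

#### 3.5.2 Few Labels

An algorithm benefits if the surviving label has won many matches, so it lets all labels play equally often. For at most four labels, a random adversary shows that this is asymptotically optimal.

**Theorem 3 (Cost for Few Labels).** *For every $K\ge2$, we have $W(n,K)\le(\frac52-\frac2K)n+1$. For $K\in\{2,3,4\}$, we have $W(n,K)\ge(\frac52-\frac2K)n-O(\sqrt n)$.*

*Proof. Upper bound.* Pair off all rows. While at least two labels have live rows, play a match between the two such labels that have played least. Then apply Lem. 2(a).

Let $\mu_y$ count the matches of label $y$. By induction, after each match the counts of the labels that were live before it differ by at most one.

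Let $\sigma_y$ be the value of $\ell_y$ after pairing, plus the number of wins of $y$. Let $d$ count the draws. Then

$$\sigma_y\le s_y,\qquad \sigma_y-\ell_y=\mu_y,\qquad \sum_y(\sigma_y+\ell_y)=2n-2d,\qquad X\le\tfrac12-d .$$

If no label survives, the cost is at most $\frac32n+\frac12$. If $a$ survives, every $y\ne a$ has $\sigma_y=\mu_y\le\mu_a+1=\sigma_a-\ell_a+1$. Therefore

$$2n-2d\le K\sigma_a+1-(K-2)(\ell_a-1)\le K\sigma_a+1 .$$

This gives $s_a+d\ge(2n-1)/K$, and Lem. 2(a) gives the bound.

*Lower bound.* Run an optimal algorithm against the following random answers. Write $w_y=s_y+\ell_y$ and $\pi=(K+2)/(3K)$. The third column holds for every label $y$.

| Rows joined by the read | Answer | $\mathbb E\,\Delta w_y$ | $\mathbb E\,\Delta X$ |
|---|---|---|---|
| Two fresh | Uniform label | $4/K$ | $0$ |
| One fresh, none live | Uniform label | $\le3/K$ | $1/2$ |
| Only dead | Uniform label | $\le2/K$ | $1$ |
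| None fresh, exactly one live label | That label | $\le1$ | $1$ |
| A match | Either label, with probability $1/2$ | $0$ | $0$ |
| A probe from label $c$ | $c$ with probability $\pi$, each other label with probability $2/(3K)$ | $2/K$ | $\pi-1/2$ |

To check the last line, note that answering $c$ adds $2$ to $w_c$. Answering $y\ne c$ subtracts $1$ from $w_c$ and adds $3$ to $w_y$.

Since $K\le4$, we have $\pi\ge\frac12$. The table therefore shows that each

$$Y_y=w_y-\tfrac2K(n-\varphi)-X$$

is a supermartingale with bounded increments, starting at zero.

Stop when the algorithm halts or when $\Phi\le\frac32$, whichever comes first. By the upper bound, this takes $O(n)$ reads. Each stopped $Y_y$ is at most its martingale part, whose second moment is $O(n)$. There are at most four labels, so some sequence of answers ends with $Y_y\le C\sqrt n$ for all $y$, where $C$ is an absolute constant.

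Fix that sequence. Each answer lowers $\Phi$ by at most $\frac32$, so $\Phi>0$ at the stop. Thus Lem. 2(b) applies to some label $a$, and

$$X-s_a-\ell_a\ge-\tfrac2Kn-C\sqrt n. \tag{1}$$

*Case 1: the algorithm has halted.* Then $s_a=n$, so $\Phi=\ell_a$. The number of reads is $\frac32n+X-\ell_a=\frac52n+X-s_a-\ell_a$.

*Case 2: $\Phi\le\frac32$.* On some table the algorithm makes at least $q+n-1-s_a\ge\frac52n+X-s_a-\frac52$ reads.

In both cases, (1) gives the claim. ∎

#### 3.5.3 Many Labels

The formula $\frac52-\frac2K$ does not persist for large $K$. An algorithm can use probes to build a reserve of live rows whose labels are already widely shown. If a reserve label survives, much of its verification is done. Any other label survives only after the whole reserve has died, which also saves reads. The saving is of order $n/\sqrt{\min(K,n)}$, and this order is optimal.

**Theorem 4 (Cost for Many Labels).** *Let $K\ge2$ and $\kappa=\min(K,n)$. Then*

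$$\frac52n-\frac{8n}{\sqrt\kappa}-2\;\le\;W(n,K)\;\le\;\frac52n-\frac{n}{24\sqrt\kappa}+1 .$$

*Proof. Lower bound.* Put $\lambda=n/(K-1)+3\le5n/\kappa$ and $\rho=\sqrt{3n\lambda}\le4n/\sqrt\kappa$. We prove $W(n,K)\ge\frac52n-2\rho-2$. We may assume $\rho<n$, since otherwise this follows from $W(n,K)\ge\frac32n-2$.

The adversary keeps a *load* for each label, initially zero, and answers as follows.

1. If no live row is involved, it answers a label of least load. It adds the number of fresh rows involved to that load.
2. If a live row is involved and no fresh row is, it answers the label of one of the live rows involved.
3. On the first, third, fifth, … probe from label $c$, it answers $c$. On the other probes from $c$, it answers a label of least load among those different from $c$, and adds one to that load.

Rules 1 and 2 never lower $X$. For each label, Rule 3 changes $X$ by $+\frac12,-\frac12,\dots$ in turn. Hence $X\ge0$ throughout.

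The loads sum to at most $n$. A load is increased only when it is least among at least $K-1$ labels, and by at most two. So every load is at most $n/(K-1)+2$. The probes from a label make a net contribution of zero or one to its number of live rows. Hence $\ell_y\le\lambda$ for all $y$.

Consider any time $q\le q_0=\lfloor\frac32n-\rho\rfloor$. Then $\Phi\ge\rho$ and $\sum_ys_y\le2q\le3n$.

*Case 1: some row is fresh.* Some label $a$ has $s_a\le3n/K$. This is at most $\rho$ because $3(K-1)\le K^2$.

*Case 2: no row is fresh.* At least $\rho$ rows are live, and they carry at least $\rho/\lambda$ labels. One of these labels, $a$, has $s_a\le3n\lambda/\rho=\rho$.

In either case Lem. 2(b) applies with $s_a\le\rho<n$. The algorithm therefore reaches time $q_0$, and on some table it then makes at least $n-1-\rho$ more reads.

*Upper bound.* Put $t=\lfloor n/(12\sqrt\kappa)\rfloor$. It suffices to achieve cost $\frac52n+\frac{1-t}2$. For $t=0$, the algorithm of Thm. 3 does so, since it keeps $X\le\frac12$. Assume $t\ge1$, so that $n\ge12$.

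*Stage 1.* Pair off $m=2\lfloor n/4\rfloor$ rows, where $n/3\le m\le n/2$. They carry at most $\kappa$ labels. Choose $t$ of these rows, starting with the most frequent labels, and group them by label. The number of groups is $j\le\lceil t\kappa/m\rceil\le3t\kappa/n+1$.

*Stage 2.* Start with an empty reserve $Z$, and process the groups in turn. For a group $G$ with label $c$, probe from a row of $G$ as long as $G\ne\emptyset$ and $s_c<2t$. If the answer is $c$, add the formerly fresh row to $G$. Otherwise remove the dead row from $G$. When the probing ends, move $G$ into $Z$. End the stage once $|Z|\ge t$ or no group remains.

Each group has at most $2t$ additions, and its removals number at most its additions plus its initial size. So the stage uses at most

$$4tj+t\le12t^2\kappa/n+5t\le n/2$$

fresh rows, and these are available. No group exceeds $2t$ rows, so $|Z|<3t$. Every row of $Z$ is live, and its label $c$ has $s_c\ge2t$.

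Let $t'$ be the total initial size of the processed groups. The stopping rule gives $|Z|+t'\ge t$, and the probe accounting gives $X=(|Z|-t')/2$.

*Stage 3.* Pair off the remaining fresh rows. Now

$$X\le X_0:=\tfrac12(|Z|-t'+1)\le\tfrac32t .$$

Play matches in three batches, each for as long as possible: between rows outside $Z$, then between a row outside $Z$ and a row in $Z$, and then between any rows. Matches never raise $X$. Finish by Lem. 2(a).

*Case 1: no label survives.* The cost is at most $\frac32n+\frac32t\le\frac52n-\frac t2$.

*Case 2: the survivor $a$ is the label of a row of $Z$.* Then $X-s_a\le\frac32t-2t=-\frac t2$.

*Case 3: another label $a$ survives.* After the first batch, all live rows outside $Z$ have label $a$, and one of them stays live. So the second batch kills every row of $Z$. Each such death is a win for $a$ or a draw, and lowers $X-s_a$ by one. Thus

$$X-s_a\le X_0-|Z|=\tfrac12(1-|Z|-t')\le\tfrac12(1-t).\qquad∎$$

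### 3.6 Mutants with More Masks

One can certify fewer samples in exchange for cheaper predictions, by requiring all mutants with one to $r$ masks to agree. Call this condition TMA$_r$. Detection for such samples takes only $\lceil n/r\rceil$ evaluations: partition the masks into blocks of at most $r$, apply each block, and warn unless the labels agree.

Thm. 2 shows that recovery asymptotically costs three times as much when $r=2$. A larger $r$ does not lower this factor as $n/r\to\infty$.

**Theorem 5 (Factor Three).** *Let $2\le r\le n$. For separated masks, a defender that recovers the label of every TMA$_r$ sample under one patch has cost at least $3n/r-2\sqrt{3n/r}$. For even $r$, cost $3n/r+2$ suffices.*

*Proof.* Entries are now indexed by nonempty sets of at most $r$ masks, and row $i$ consists of the sets containing $i$. The construction of Lem. 1 applies unchanged. The task is again to return the label of a pure row, if there is one.

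*Upper bound.* Read the blocks of a partition, making every row live. Continue until at most one label is live, and return it, or any label if none is. If at most $r$ rows are live, one read containing them all finishes.

Otherwise let $c$ be a most frequent live label. If it has at most $r/2$ rows, read any $r$ live rows. If it has more, take $r/2$ live rows with other labels, or all of them if there are fewer, and fill up to $r$ with live rows of label $c$. Every such read either finishes or kills at least $r/2$ rows. The total is at most $\lceil n/r\rceil+2n/r+1$.

*Lower bound.* Answer only $a$ or $b$. Let $\alpha$ count the rows that do not show $b$, and $\beta$ those that do not show $a$. While both are positive, either label can still have a pure row, so the algorithm cannot stop. Put $\Lambda=\sqrt{3nr}$ and

$$V=2(\alpha+\beta)-\varphi-(\alpha-\beta)^2/\Lambda .$$

Initially $V=3n$. At the end $\varphi=0$, and $V=2\gamma-\gamma^2/\Lambda\le\Lambda$ for $\gamma=\max(\alpha,\beta)$.

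Suppose a read contains $u$ rows that do not show $a$, $v$ rows that do not show $b$, and $e$ fresh rows. Then $u+v-e\le r$. With $\eta=(\alpha-\beta)/\Lambda$, the answers $a$ and $b$ lower $V$ by

$$2(1+\eta)u-e+u^2/\Lambda\qquad\text{and}\qquad2(1-\eta)v-e+v^2/\Lambda ,$$

respectively. The smaller of $2(1+\eta)u$ and $2(1-\eta)v$ is at most $u+v$. For $|\eta|>1$, one of them is nonpositive. For $|\eta|\le1$, their average with weights $\frac{1-\eta}2$ and $\frac{1+\eta}2$ is $(1-\eta^2)(u+v)$.

So the adversary can limit each decrease to $r+r^2/\Lambda$. The number of reads is at least

$$\frac{3n-\Lambda}{r(1+r/\Lambda)}\ge\frac{3n}r-\frac\Lambda r-\frac{3n}\Lambda=\frac{3n}r-2\sqrt{\frac{3n}r}.\qquad∎$$

## 4 Evaluation

### 4.1 Setup

Our evaluation is analytical, and we ran no experiments. We use PatchCleanser's $6\times6$ mask set for a $23\times23$ patch on a $224\times224$ image. The masks have side $56$ and offsets $0,34,68,102,136,168$ in each direction. Each of these intervals contains a coordinate in no other, so the $36$ masks are separated.

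### 4.2 Results

| Defender | Worst-case evaluations of $h$ |
|---|---|
| CrossCert, counting distinct mutants | $666$ |
| Any deterministic defender with (R) and (L) | $\ge323$ |
| Replacement for $R_1$ from Thm. 3, $K=1000$ | $\le90$ |
| Replacement for $R_1$ from Thm. 3, $K=10$ | $\le83$ |
| *PairCheck* | $\le54$ |
| Any deterministic defender with (R) | $\ge52$ |

On an unattacked, certifiably unwavering sample, *PairCheck* uses $18$ evaluations and CrossCert uses $36$. By (R) and (S), the two have the same certifiably recoverable and unwavering accuracy for any base models.

### 4.3 Threats to Validity

We count evaluations of $h$ during prediction. The costs of voting and of offline certification are unchanged.

Where CrossCert warns, *PairCheck* may return another label or stay silent, subject to (R) and (D). The clean and detectable accuracies in [1] count warned samples, so these two figures may change. Thm. 1 shows that no subquadratic defender with (R) can always preserve those labels.

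The separation between Thm. 2 and Thms. 3–4 is asymptotic, and we do not prove it at $n=36$. We leave open the exact leading constant for each fixed $K\ge5$, and the optimal constants for randomized defenders.

## 5 Related Work

Double masking and the TMA condition are due to Xiang et al. [2]. Their challenger masking is the source of the elimination matches used here. It keeps the recovery guarantee at linear cost, with a reported loss of clean accuracy. The warning, the attack sets and unwavering certification are due to Zhou et al. [1]. Our additions are a linear-cost treatment of the warnings, its optimal constants, and the quadratic bound for keeping labels.

Later defenders pursue other goals. PatchCURE [7] changes the architecture to make masked evaluations cheaper. CertMask [8] proposes one round of masking with a different certification condition, and its lower bounds count the masks needed for geometric coverage. HiCert [9] uses confidence scores to certify detection for more samples. MRCert [10] uses up to four masks per mutant to certify inputs that may already be patched.

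Our methods draw on comparison problems. Pairing before elimination, and the accompanying potential, follow Pohl's analysis of finding a minimum and a maximum together [11]. Reusing elimination results during verification appears in optimal algorithms for majority [12] and for Condorcet winners [13]. The random balancing of wins and losses in Thm. 3 is modelled on the carpool problem [14]. Our problem differs in that a read returns one of $K$ labels, and many rows may share a label.

## 6 Conclusion

For one patch, black-box models and separated masks, CrossCert's quadratic prediction cost is necessary only to keep labels on which it already warns. Without that requirement, the optimal deterministic cost is $3n/2+O(1)$, and *PairCheck* attains it. A masking-based defender that warns alone needs nearly $5n/2$ evaluations when masks and labels are both numerous. The second defender, introduced to certify detection for more samples, therefore also lowers the number of masked evaluations that warnings require.
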